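\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LA}{\mathfrak{g}}
\newcommand{\Der}{\mathsf{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\link}{link}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\co}{co}

\title[Feedback Min-Max Values as Critical Values]{Feedback Min-Max Values as Critical Values:\\ A Robust Pontryagin Principle on Scenario Trees}
\author{Claude}
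\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite-horizon discrete-time min-max control by state feedback on a matrix Lie group. The data are smooth, the inputs range over compact convex sets, and the state is unconstrained. No saddle point is assumed. We prove that the feedback value is exactly one distinguished critical value, the linking value, of a smooth function: the mean cost of the open-loop problem on a finite scenario tree whose weights are chosen by the players. This value is attained by a Pontryagin extremal on the tree, with one Hamiltonian and one covector. We determine the least branching for which the formula holds for all data.

For differential games with bounded velocities that satisfy Isaacs' condition, one fair coin per time step suffices: the linking value on the binary tree of depth $N$ is within $O(\sqrt{\log N/N})$ of the value of the game. Consequently, the viscosity solution of a nonconvex Hamilton--Jacobi equation with smooth, $C^2$-bounded data is a limit of single minimax critical values of the discrete action on such trees. A single axis rotation problem shows that branching is needed in both results.
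\end{abstract}

\maketitle

\section{Introduction}

The Pontryagin maximum principle (PMP) \cite{pontryagin} does more than restrict the candidates for optimality. In a smooth optimal control problem with a free endpoint, the extremals are stationary points of the cost, and the value is the least cost of an extremal. The principle therefore determines the solution of Bellman's equation one initial state at a time, even where that solution is not differentiable. Numerical methods based on characteristics rely on this fact \cite{yegorov}.

In robust control a disturbance opposes the controller \cite{basar}, and this description of the value is lost. A controller that observes the state faces an alternating sequence of minimisations and maximisations. The adjoint variable of a differential game may jump on singular surfaces \cite{bernhard,isaacs}. The feedback value need not be the cost of any extremal trajectory, as Section \ref{sec:example} shows.

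The robust maximum principles of \cite{boltyanski,vinter} concern open-loop controls. On matrix Lie groups, the natural state spaces of attitude control, Joshi, Chatterjee and Banavar \cite{joshi} used the discrete-time PMP of \cite{phogat} to show that an open-loop saddle point, if there is one, satisfies a PMP with a single Hamiltonian and a single covector. They point out that the continuous-time derivation from the Isaacs equation has no counterpart for the min-max Bellman equation. This raises the question whether the solution of that equation can be recovered from a principle of their form.

We show that it can, for smooth data, compact convex input sets and no state constraints. Pose the open-loop problem on a finite tree that splits before each move, and let the player who moves choose the weights of the branches. The mean cost $\cJ$ is a smooth function on a product of two compact convex sets. Every such function has a distinguished critical value $\link\cJ$, which is its saddle value when a saddle point exists. Theorem \ref{th:main} states that
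\begin{equation}\label{eq:intro}
\min_{u_0}\max_{d_0}\cdots\min_{u_{N-1}}\max_{d_{N-1}}J=\link\cJ .
\end{equation}
This value is attained by a solution of the conditions of \cite{joshi}, averaged over the branches. If the state, control and disturbance have positive dimensions $n,m,r$ and $N\ge2$, then \eqref{eq:intro} holds for all data exactly when the controller has at least $\min\{n,r\}+1$ branches and the disturbance has at least $m+1$. Theorem \ref{th:coin} treats differential games with bounded velocities under Isaacs' condition. There a binary tree with fixed equal weights gives the value in the limit of small steps, in every dimension.

Three lines of earlier work are closest to these results.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Krasovskii's stochastic programme synthesis \cite{krasovskii} expresses the value of a deterministic game as an open-loop maximin over random processes, notably for linear dynamics and convex costs. Scenario trees serve a similar purpose in linear min-max predictive control \cite{scokaert}. The idea of adding artificial randomness comes from these works. Here the linking value replaces the maximin, and the cost need not be convex.
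\item Evans \cite{evans10,evans14} represents viscosity solutions of nonconvex Hamilton--Jacobi equations by averages over characteristics; see also \cite{chen}. The averaging measure is constructed from approximations to the solution. The right side of \eqref{eq:intro} is defined directly from the data.
\item The variational solutions of Chaperon, Sikorav and Viterbo \cite{chaperon,viterbo} are minimax critical values of the action along a single path. They differ from viscosity solutions in general. Wei \cite{wei} and Roos \cite{roos} recover the viscosity solution by restarting the minimax on ever shorter intervals, which produces nested minimax problems with nonsmooth data. Corollary \ref{cor:HJ} uses one minimax of one smooth function at each step size.
\end{itemize}

Our proofs combine a linking argument of Rabinowitz type \cite{rabinowitz} with the covering device of Kolmogorov and Ostrand \cite{ostrand}. A linking value is controlled by the \emph{continuous} replies of the players, whereas optimal feedback laws jump. On a tree, a player can interpolate across the jumps at different places on different branches, so that few branches are affected at once. The weighted tree is related to the iterated fibred joins with which Basu and Zell \cite{basu} reduce alternating quantifiers to Betti numbers. The trees grow exponentially with the horizon, and we make no claim of computational efficiency.

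Section \ref{sec:prelim} states the results, Sections \ref{sec:proof} and \ref{sec:coin} prove the two theorems, and Section \ref{sec:example} treats single axis rotation.

\section{Preliminaries and Statement of Main Results}\label{sec:prelim}

\subsection{Mathematical Preliminaries}

Let $G$ be a closed matrix Lie group of dimension $n$ with Lie algebra $\LA$. Matrices carry the Frobenius norm, and a star denotes the dual of a linear map. For a smooth function $\phi$ on $G$ and $A,B\in\LA$, define $\Der_g\phi(g)\in\LA^*$ and $\Lambda_A:\LA\to\LA$ by
\[
\ip{\Der_g\phi(g)}{B}=\frac{d}{dt}\Big|_{0}\phi(g\exp(tB)),\qquad
\Lambda_AB=\exp(-A)\frac{d}{dt}\Big|_{0}\exp(A+tB).
\]

\begin{definition}
Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces $\mathbb X$ and $\mathbb Y$, and let $F:\mathbb X\times\mathbb Y\to\R$ be smooth. A point $(x,y)\in X\times Y$ is \emph{stationary} if
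\[
\ip{\nabla_xF(x,y)}{x'-x}\ge0\ge\ip{\nabla_yF(x,y)}{y'-y}\quad\text{for all }(x',y')\in X\times Y .
\]
A \emph{critical value} is the value of $F$ at a stationary point. Let $\Gamma$ be the set of continuous maps $\gamma=(\gamma^1,\gamma^2):\mathbb Y\to X\times\mathbb Y$ for which $\gamma^2(z)-z$ is bounded. The \emph{linking value} of $F$ is
\[
\link F=\inf_{\gamma\in\Gamma}\ \max\{F(\gamma(z)):\gamma^2(z)\in Y\}.
\]
\end{definition}

The following is a constrained form of the saddle point theorem of \cite{rabinowitz}.

\begin{proposition}\label{prop:link}\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item For all continuous maps $\alpha:Y\to X$ and $\beta:X\to Y$,
\[
\min_{x\in X}F(x,\beta(x))\le\link F\le\max_{y\in Y}F(\alpha(y),y).
\]
\item $\link F$ is a critical value.
\item Let $\alpha_l:Y\to X$ be continuous maps with $\max_yF(\alpha_l(y),y)\to\link F$. Then there are $y_l\in Y$ such that a subsequence of $(\alpha_l(y_l),y_l)$ converges to a stationary point with value $\link F$.
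\end{enumerate}
\end{proposition}

Constant maps in (i) give $\max\min F\le\link F\le\min\max F$. In particular, $\link F$ is the saddle value if there is a saddle point, and it is the minimum if $Y$ is a point.

The second tool is a family of continuous quantisers, few of which fail at any given point. It is a variant of Ostrand's theorem \cite{ostrand}.

\begin{proposition}\label{prop:quant}
Let $Z$ be a nonempty compact subset of an $s$-dimensional submanifold of a Euclidean space, let $M$ be a positive integer, and let $\delta>0$. There are a finite set $S\subset Z$ and continuous maps $q_i:Z\to\co Z$ and $w_i:Z\to[0,\infty)$, $i=1,\dots,M$, such that for every $z\in Z$:
\begin{enumerate}[label={\rm(\roman*)}]
\item if $w_i(z)>0$, then $q_i(z)\in S$ and $|q_i(z)-z|<\delta$;
\item $w_i(z)=0$ for at most $s$ indices $i$.
\end{enumerate}
\end{proposition}

These propositions are proved in Appendices \ref{app:link} and \ref{app:quant}. We also use that a map from a finite subset of a Euclidean space into a compact convex set has a continuous extension with values in that set.

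\subsection{Problem Definition}

The system and the cost are
\begin{gather}
g_{k+1}=g_k\exp f_k(g_k,u_k,d_k),\qquad k=0,\dots,N-1,\qquad g_0=\bar g,\label{eq:system}\\
J(u,d)=\sum_{k=0}^{N-1}c_k(g_k,u_k,d_k)+c_N(g_N),\notag
\end{gather}
with controls $u_k\in U$ and disturbances $d_k\in D$.

\begin{assumption}\label{ass:basic}
The sets $U\subset\R^m$ and $D\subset\R^r$ are nonempty, compact and convex. The maps $f_k:G\times\R^m\times\R^r\to\LA$ and the real functions $c_k$, $c_N$ are smooth.
\end{assumption}

The product of a matrix Lie group and a vector space is again a matrix Lie group, so \eqref{eq:system} includes the kinematics and dynamics of \cite{joshi}.

The min-max Bellman recursion is $V_N=c_N$ and
\begin{gather*}
Q_k(g,u,d)=c_k(g,u,d)+V_{k+1}(g\exp f_k(g,u,d)),\\
R_k(g,u)=\max_{d\in D}Q_k(g,u,d),\qquad V_k(g)=\min_{u\in U}R_k(g,u).
\end{gather*}
These functions are Lipschitz on compact sets. The \emph{feedback value} $V=V_0(\bar g)$ is the left side of \eqref{eq:intro}, and it is the least cost that state feedback can guarantee. Along every trajectory,
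\begin{equation}\label{eq:telescope}
J-V=\sum_{k=0}^{N-1}\bigl(Q_k(g_k,u_k,d_k)-V_k(g_k)\bigr).
\end{equation}
A trajectory is an \emph{optimal play} if $Q_k(g_k,u_k,d_k)=R_k(g_k,u_k)=V_k(g_k)$ for all $k$.

Fix positive integers $a$ and $b$. A \emph{scenario} is a word $(i_0,j_0,\dots,i_{N-1},j_{N-1})$ with $1\le i_k\le a$ and $1\le j_k\le b$. Its prefixes of lengths $2k$ and $2k+1$ are the \emph{state node} and the \emph{control node} of time $k$. The players choose the following vectors.
\begin{enumerate}[label=(T\arabic*)]
\item The controller's vector $\bu$ consists of a probability vector $\lambda_k\in\R^a$ at each state node of time $k<N$, and a point $u_k\in U$ at each control node of time $k$.
\item The disturbance's vector $\bd$ consists of a probability vector $\mu_k\in\R^b$ at each control node of time $k$, and a point $d_k\in D$ at each state node of time $k+1$.
\end{enumerate}
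Each scenario carries an input sequence and hence a trajectory of \eqref{eq:system}. Its probability is $\prod_k\lambda_k(i_k)\mu_k(j_k)$. We write $\E_k$ and $\E_k'$ for the weighted averages over the continuations of a state node and a control node of time $k$, and $\E=\E_0$. Define
\[
\cJ(\bu,\bd)=\E[J].
\]
This is a smooth function on a product of two compact convex sets. Its linking value is taken with $x=\bu$ and $y=\bd$. The problem is open-loop: inputs are attached to nodes, and neither player observes the state.

Define the Hamiltonian by
\[
H_k(\zeta,g,u,d)=c_k(g,u,d)+\ip{\zeta}{f_k(g,u,d)},\qquad\zeta\in\LA^*.
\]
In the next definition $f_k$ is evaluated at $(g_k,u_k,d_k)$, and $H_k$ at $(\zeta_k,g_k,u_k,d_k)$.

\begin{definition}
A pair $(\bu,\bd)$ is an \emph{extremal} if there are covectors $\rho_k\in\LA^*$ at the state nodes such that, with $\zeta_k=\Lambda_{f_k}^*\rho_{k+1}$, the following hold on every scenario of positive probability.
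\begin{enumerate}[label=(H\arabic*)]
\item State dynamics: $g_{k+1}=g_k\exp(\Der_\zeta H_k)$ and $g_0=\bar g$.
\item Adjoint equation: $\rho_k=\E_k\bigl[\Ad^*_{\exp(-f_k)}\rho_{k+1}+\Der_gH_k\bigr]$.
\item Transversality: $\rho_N=\Der_gc_N(g_N)$.
\item Hamiltonian conditions: for all $u\in U$ and $d\in D$,
\[
\ip{\E_k'[\Der_uH_k]}{u-u_k}\ge0,\qquad\ip{\Der_dH_k}{d-d_k}\le0 .
\]
\end{enumerate}
\end{definition}

For $a=b=1$ these are the conditions of \cite{joshi}, up to sign and indexing conventions.

\subsection{Main Results}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass:basic} hold, and suppose that
\begin{equation}\label{eq:branching}
a\ge\min\{n,r\}+1,\qquad b\ge m+1 .
\end{equation}
\begin{enumerate}[label={\rm(\alph*)}]
\item The feedback value is the linking value: $V=\link\cJ$.
\item For each minimiser $u^*$ of $R_0(\bar g,\cdot)$ there is a stationary point of $\cJ$ with value $V$ and $u_0=u^*$. It can be chosen so that it is an extremal and all its scenarios of positive probability are optimal plays.
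\end{enumerate}
Both bounds are sharp. Let $n,m,r\ge1$ and $N\ge2$, and let $U,D$ have nonempty interiors. If either inequality in \eqref{eq:branching} fails, there are smooth dynamics and costs for which $\link\cJ\ne V$.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Extremals with other costs may exist. Part (a) supplies the rule that selects the right cost, as taking the least cost does for one player. In particular, under \eqref{eq:branching} every saddle point of $\cJ$ has value $V$.
\item The proof gives the minimax identity
\[
\inf_\alpha\max_{\bd}\cJ(\alpha(\bd),\bd)=V=\sup_\beta\min_{\bu}\cJ(\bu,\beta(\bu)),
\]
where $\alpha,\beta$ range over all continuous maps, with no causality requirement. Thus any selection of critical values that obeys Proposition \ref{prop:link}(i) gives the same answer.
\end{enumerate}
\end{remark}

We next consider the differential game
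\begin{equation}\label{eq:game}
\dot g=gf(g,u,d),\quad g(0)=\bar g,\qquad\text{with cost }\int_0^Tc(g,u,d)\,dt+\Phi(g(T)).
\end{equation}

\begin{assumption}\label{ass:isaacs}
The sets $U,D$ are as in Assumption \ref{ass:basic}. The maps $f,c,\Phi$ are smooth, and $f$ is $\LA$-valued and bounded on $G\times U\times D$. For all $(\zeta,g)\in\LA^*\times G$, the function $c+\ip{\zeta}{f}$ has a saddle point on $U\times D$ (Isaacs' condition).
\end{assumption}

The bound on $f$ keeps all trajectories in a compact subset of $G$. Under Isaacs' condition the game has a value $\mathsf V$: for every $\varepsilon>0$, the controller has a nonanticipative strategy that guarantees cost at most $\mathsf V+\varepsilon$, and the disturbance has one that guarantees at least $\mathsf V-\varepsilon$ \cite{evanssouganidis}. To apply this Euclidean result, extend the data to matrix space by a tubular retraction and a nonnegative cut-off. This preserves Isaacs' condition.

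Put $h=T/N$, $f_k=hf$, $c_k=hc$ and $c_N=\Phi$. Take $a=2$, $b=1$, and freeze every $\lambda_k$ at $(\frac12,\frac12)$. Then $u_k$ and $d_k$ are functions of the fair coins $i_0,\dots,i_k$, and the only average left in (H1)--(H4) is the one in (H2). Let $\cJ_N$ be the mean cost as a function of these inputs.

\begin{theorem}\label{th:coin}
Under Assumption \ref{ass:isaacs} there is a constant $C$ such that, for all $N\ge2$,
\[
|\link\cJ_N-\mathsf V|\le C\sqrt{\frac{\log N}{N}} .
\]
Moreover, $\link\cJ_N$ is the mean cost of an extremal on the fair binary tree.
\end{theorem}

\subsection{Specialisation to Euclidean Spaces}

Let $\mathsf H:\R^n\times\R^n\to\R$ and $\Phi:\R^n\to\R$ be smooth and bounded together with their first two derivatives. No convexity is assumed. Let $W$ be the bounded Lipschitz viscosity solution of the terminal value problem
\begin{equation}\label{eq:HJ}
\partial_tW+\mathsf H(x,\nabla_xW)=0,\qquad W(T,\cdot)=\Phi .
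\end{equation}
Fix $x_0$. For vectors $p_k,v_k\in\R^n$ that depend on the coins $i_0,\dots,i_k$, put $x_{k+1}=x_k+hv_k$ and define the action
\[
\mathcal A_N=\E\Bigl[\Phi(x_N)+h\sum_{k=0}^{N-1}\bigl(\mathsf H(x_k,p_k)-\ip{p_k}{v_k}\bigr)\Bigr].
\]
Let $L=\|\nabla\Phi\|_\infty+T\|\mathsf H_x\|_\infty$, and fix $K>\|\mathsf H_{pp}\|_\infty$ and $R>\|\mathsf H_p\|_\infty+KL$. We take the linking value of $\mathcal A_N$ in the coordinates
\[
u_k=\tfrac12(v_k-Kp_k),\qquad d_k=\tfrac12(v_k+Kp_k),\qquad |u_k|,|d_k|\le R,
\]
which diagonalise the quadratic form $\ip{p_k}{v_k}$.

\begin{corollary}\label{cor:HJ}
Under these hypotheses, $|\link\mathcal A_N-W(0,x_0)|\le C\sqrt{\log N/N}$ for $N\ge2$. The number $\link\mathcal A_N$ is the action of a solution of
\begin{gather*}
x_{k+1}=x_k+h\mathsf H_p(x_k,\rho_{k+1}),\\
\rho_k=\E_k[\rho_{k+1}+h\mathsf H_x(x_k,\rho_{k+1})],\qquad\rho_N=\nabla\Phi(x_N),
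\end{gather*}
with $p_k=\rho_{k+1}$.
\end{corollary}

\begin{proof}
The action is $\cJ_N$ for the game $\dot x=u+d$, in which $U=D$ is the ball of radius $R$ and
\[
c(x,u,d)=\mathsf H\bigl(x,(d-u)/K\bigr)+(|u|^2-|d|^2)/K .
\]
The function $c+\ip{\zeta}{u+d}=\mathsf H(x,p)+\ip{\zeta-p}{v}$ is strictly convex in $u$ and strictly concave in $d$, so Assumption \ref{ass:isaacs} holds. Its derivative in $(u,d)$ vanishes at $p=\zeta$, $v=\mathsf H_p(x,\zeta)$. For $|\zeta|\le L$ this point is interior to $U\times D$. It is then the unique saddle point, and the saddle value is $\mathsf H(x,\zeta)$.

The value function of the game is a bounded Lipschitz viscosity solution of its Isaacs equation \cite{evanssouganidis}. It is $L$-Lipschitz in $x$, because the dynamics do not depend on $x$. It therefore solves \eqref{eq:HJ} and equals $W$ by uniqueness. Theorem \ref{th:coin} gives the estimate.

Finally, (H2) and (H3) give $|\rho_k|\le L$. By (H4), $(u_k,d_k)$ is the saddle point for $\zeta=\rho_{k+1}$, and the stated equations follow.
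\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

The argument has four steps.
\begin{enumerate}[label=\emph{Step} \arabic*.,leftmargin=*]
\item \textbf{Minimisation.} We build a continuous reply for the controller that guarantees nearly $V$.
\item \textbf{Maximisation.} We do the same for the disturbance.
\item \textbf{Amalgamation.} The two replies determine the linking value and yield an extremal.
\item \textbf{Sharpness.} We show that fewer branches do not suffice.
\end{enumerate}
In this section $\delta>0$ is small and $C$ denotes constants independent of $\delta$.

\subsection{Step 1: Minimisation}

Let $K_k\subset G$ be the compact set of states reachable at time $k$. Choose a minimiser $\kappa_k(g)$ of $R_k(g,\cdot)$ for every $g$, with $\kappa_0(\bar g)=u^*$. No regularity of $\kappa_k$ is needed. We construct a continuous map $\bu=\alpha_\delta(\bd)$, with $u_0=u^*$, such that on every scenario of positive probability
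\begin{equation}\label{eq:shadow}
u_k=\kappa_k(\hat g_k)\quad\text{for some }\hat g_k\in K_k\text{ with }|\hat g_k-g_k|\le C\delta .
\end{equation}

\emph{Case $a\ge r+1$.} Apply Proposition \ref{prop:quant} with $Z=D$ and $M=a$. Let $\mathsf s_k(d_0,\dots,d_{k-1})$ be the control that the feedback $\kappa$ produces at time $k$ against the given disturbances. Choose a continuous $\tilde{\mathsf s}_k:D^k\to U$ that agrees with $\mathsf s_k$ on the finite set $S^k$. Fix $\lambda_0$, put $u_0=u^*$, and for $k\ge1$ define
\[
\lambda_k(i)=\frac{w_i(d_{k-1})}{\sum_{i'}w_{i'}(d_{k-1})},\qquad
\hat d_{k-1}=q_{i_k}(d_{k-1}),\qquad
u_k=\tilde{\mathsf s}_k(\hat d_0,\dots,\hat d_{k-1}).
\]
The denominator is positive because $a>r$. The vector $\lambda_k$ depends only on the state node of time $k$, and $u_k$ only on the control node. Both are continuous in $\bd$.

On a scenario of positive probability, each $\hat d_k$ lies in $S$ and is within $\delta$ of $d_k$. The controls on that scenario are therefore those produced by $\kappa$ against $\hat d$. The corresponding trajectory $\hat g$ satisfies \eqref{eq:shadow}.

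\emph{Case $a\ge n+1$.} At each time $k$ apply Proposition \ref{prop:quant} with $Z=K_k$ and $M=a$. Choose a continuous $\tilde\kappa_k:\co K_k\to U$ that agrees with $\kappa_k$ on the resulting finite set. Starting from the root, let $\lambda_k(i)$ be proportional to $w_i(g_k)$, and put $\hat g_k=q_{i_k}(g_k)$ and $u_k=\tilde\kappa_k(\hat g_k)$. By induction on $k$, all these quantities are continuous in $\bd$, and \eqref{eq:shadow} holds.

In either case \eqref{eq:shadow} implies
\begin{equation}\label{eq:nearopt}
R_k(g_k,u_k)\le V_k(g_k)+C\delta
\end{equation}
on every scenario of positive probability. Since $Q_k\le R_k$, identity \eqref{eq:telescope} gives
\begin{equation}\label{eq:upper}
\cJ(\alpha_\delta(\bd),\bd)\le V+C\delta\quad\text{for all }\bd .
\end{equation}

\subsection{Step 2: Maximisation}

Let $d_k=\mathsf t_k(u_0,\dots,u_k)$ be a strategy that chooses a maximiser of $Q_k(g_k,u_k,\cdot)$ at each time. By \eqref{eq:telescope}, $J(u,\mathsf t(u))\ge V$ for every control sequence $u$.

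Apply Proposition \ref{prop:quant} with $Z=U$ and $M=b>m$. Choose a continuous $\tilde{\mathsf t}_k:U^{k+1}\to D$ that agrees with $\mathsf t_k$ on $S^{k+1}$. The formulas
\[
\mu_k(j)=\frac{w_j(u_k)}{\sum_{j'}w_{j'}(u_k)},\qquad
\hat u_k=q_{j_k}(u_k),\qquad
d_k=\tilde{\mathsf t}_k(\hat u_0,\dots,\hat u_k)
\]
define a continuous map $\bd=\beta_\delta(\bu)$. On a scenario of positive probability, $d=\mathsf t(\hat u)$ and $|\hat u_k-u_k|<\delta$ for all $k$. There $J(u,d)\ge J(\hat u,d)-C\delta\ge V-C\delta$. Hence
\begin{equation}\label{eq:lower}
\cJ(\bu,\beta_\delta(\bu))\ge V-C\delta\quad\text{for all }\bu .
\end{equation}

\subsection{Step 3: Amalgamation}

Proposition \ref{prop:link}(i), \eqref{eq:upper} and \eqref{eq:lower} give $|\link\cJ-V|\le C\delta$. The tree does not depend on $\delta$, so (a) follows.

By Proposition \ref{prop:link}(iii), there are $\delta_l\to0$ and $\bd_l$ such that $(\alpha_{\delta_l}(\bd_l),\bd_l)$ converges to a stationary point $(\bu,\bd)$ with value $V$. This point has $u_0=u^*$.

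A scenario of positive probability at the limit has positive probability for all large $l$. Passing to the limit in \eqref{eq:nearopt} gives $R_k(g_k,u_k)=V_k(g_k)$ on it. Every summand in \eqref{eq:telescope} is therefore nonpositive on such a scenario. The mean of the sum is $\cJ(\bu,\bd)-V=0$, so every summand vanishes. These scenarios are thus optimal plays.

It remains to check that every stationary point is an extremal. At a state node of time $k$, let $\mathcal W_k(g)$ be the mean remaining cost when the state at that node is replaced by $g$ and all later inputs and weights are kept. Then $\mathcal W_N=c_N$ and
\[
\mathcal W_k(g)=\E_k\bigl[c_k(g,u_k,d_k)+\mathcal W_{k+1}(g\exp f_k(g,u_k,d_k))\bigr].
\]
These functions are smooth. Put $\rho_k=\Der_g\mathcal W_k(g_k)$, so that (H3) holds. Condition (H1) is \eqref{eq:system}. For any variation of $(g_k,u_k,d_k)$, indicated by a dot,
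\[
g_{k+1}^{-1}\dot g_{k+1}=\Ad_{\exp(-f_k)}(g_k^{-1}\dot g_k)+\Lambda_{f_k}\dot f_k .
\]
Differentiating the recursion for $\mathcal W_k$ now gives (H2). The same formula shows that the derivatives of $\cJ$ with respect to $u_k$ and $d_k$ at a given node are the probability of that node times $\E_k'[\Der_uH_k]$ and $\Der_dH_k$, respectively. Stationarity gives (H4), and (b) is proved. This computation does not vary the weights, so it also applies when they are frozen.

\subsection{Step 4: Sharpness}

After a translation, $0$ is interior to $U$ and to $D$. Let $Z$ be one of these sets and let $s\ge1$. Choose $s+1$ distinct points of $Z$ and a smooth function $\chi\ge0$ that vanishes exactly at them. Choose a smooth $\R^s$-valued map $\psi$ that sends them to the vertices of a simplex with $0$ in its interior. Then
\begin{equation}\label{eq:zero}
\min_{z\in Z}\bigl(\ip{x}{\psi(z)}+\chi(z)\bigr)\le0\quad\text{for all }x\in\R^s,\quad\text{with equality at }x=0 .
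\end{equation}
The origin is not a convex combination of $s$ of the vertices. By compactness, for each $\eta>0$ there is $\vartheta>0$ such that
\begin{equation}\label{eq:gap}
\eta\Bigl|\sum_{i=1}^s\lambda(i)\psi(z_i)\Bigr|^2+\sum_{i=1}^s\lambda(i)\chi(z_i)\ge\vartheta
\end{equation}
for all probability vectors $\lambda\in\R^s$ and all $z_i\in Z$. In the two constructions below, all unspecified data are zero.

\emph{Case $b\le m$.} Take $Z=D$, $s=m$ and $c_0=-\ip{u}{\psi(d)}-\chi(d)$. Then $V=0$ by \eqref{eq:zero}. For small $\eta$, define a continuous reply by $u_0=\eta\,\E_0'[\psi(d_0)]$, keeping the other components of $\bu$ constant. By \eqref{eq:gap} it guarantees $\cJ\le-\vartheta$. Hence $\link\cJ<V$.

\emph{Case $a\le\min\{n,r\}$.} Take $Z=U$ and $s=\min\{n,r\}$. Let $\Pi:\R^r\to\R^s$ be the projection onto the first $s$ coordinates, and let $B:\R^s\to\LA$ be linear and injective. If $B$ is small, there is a smooth $x:G\to\R^s$ with $x(\bar g\exp(B\Pi d))=\Pi d$ for $d\in D$. Put
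\[
f_0=B\Pi d,\qquad c_1=\ip{x(g)}{\psi(u)}+\chi(u).
\]
Again $V=0$ by \eqref{eq:zero}. For small $\eta$, the continuous reply $d_0=\eta\,\Pi^*\E_1[\psi(u_1)]$ is admissible, and it guarantees $\cJ\ge\vartheta$ by \eqref{eq:gap}. Hence $\link\cJ>V$. \qed

\section{Proof of Theorem \ref{th:coin}}\label{sec:coin}

With frozen weights, a player cannot switch off a branch on which the quantiser fails. The player instead waits for $\tau$ coins, which select one of $2^\tau$ quantisers and make failure unlikely. We bound the effect of a failure and the cost of waiting separately.

For an integer $\tau\ge1$, a control strategy \emph{with delay $\tau$} is a family of maps $u_k=\mathsf s_k(d_0,\dots,d_{k-\tau})$, constant when $k<\tau$. Disturbance strategies $d_k=\mathsf t_k(u_0,\dots,u_{k-\tau})$ are defined in the same way. In this section $C$ is independent of $N$ and $\tau$.

Since $f$ is bounded, the states and their inverses are bounded along all continuous and discrete trajectories. These trajectories therefore lie in one compact subset of $G$, on which the data are bounded and Lipschitz. In particular, the oscillation $\Omega=\max J-\min J$ satisfies $\Omega\le C$.

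\begin{proposition}\label{prop:dither}
If a control strategy with delay $\tau$ guarantees $J\le A$, then $\link\cJ_N\le A+Nr2^{-\tau}\Omega$. If a disturbance strategy with delay $\tau$ guarantees $J\ge A'$, then $\link\cJ_N\ge A'-Nm2^{-\tau}\Omega$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:quant} with $Z=D$ and $M=2^\tau$, and index the quantisers by $\{1,2\}^\tau$. Choose continuous $U$-valued maps $\tilde{\mathsf s}_k$ that agree with $\mathsf s_k$ when all arguments lie in $S$. Put
\[
I_k=(i_{k+1},\dots,i_{k+\tau}),\qquad\hat d_k=q_{I_k}(d_k)\qquad\text{for }k+\tau\le N-1,
\]
and $\hat d_k=d_k$ for the remaining $k$. The control $u_k=\tilde{\mathsf s}_k(\hat d_0,\dots,\hat d_{k-\tau})$ depends only on the coins $i_0,\dots,i_k$. It defines a continuous reply $\bu=\alpha(\bd)$.

Fix $\bd$. Since $d_k$ is a function of $i_0,\dots,i_k$, the index $I_k$ is uniform and independent of $d_k$. Hence $w_{I_k}(d_k)=0$ with probability at most $r2^{-\tau}$. Outside an event of probability at most $Nr2^{-\tau}$, we have $u=\mathsf s(\hat d)$ and $|\hat d_k-d_k|<\delta$ for all $k$. There $J\le A+o(1)$ as $\delta\to0$, uniformly in $\bd$. On the exceptional event, $J\le A+\Omega$.

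Apply Proposition \ref{prop:link}(i) and let $\delta\to0$. The second assertion follows in the same way, with $\hat u_k=q_{I_k}(u_k)$.
\end{proof}

The next proof uses the method of control with a guide of Krasovskii and Subbotin \cite{subbotin}.

\begin{proposition}\label{prop:guide}
Some control strategy with delay $\tau$ guarantees $J\le\mathsf V+C\sqrt{\tau h}$, and some disturbance strategy with delay $\tau$ guarantees $J\ge\mathsf V-C\sqrt{\tau h}$.
\end{proposition}

\begin{proof}
Append the accumulated running cost $y$ to the state. Write $z=(g,y)$ and $\Psi(z,u,d)=(gf(g,u,d),c(g,u,d))$, which does not depend on $y$. The discrete trajectory satisfies
\[
z_{k+1}=z_k+h\Psi(z_k,u_k,d_k)+O(h^2).
\]
Fix a nonanticipative control strategy for \eqref{eq:game} that guarantees $\mathsf V+h$. The controller simulates a trajectory $\tilde z$ of the continuous game. It chooses a fictitious disturbance $\tilde d_k$ on each interval $[kh,(k+1)h)$, and the fixed strategy supplies the control $\tilde u(t)$.

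For a pair consisting of a matrix and a number, write $(g,y)^+=(g,\max\{y,0\})$. Put
\[
e_k=(z_k-\tilde z(kh))^+,\qquad k'=\max\{k+1-\tau,0\}.
\]
At step $k$, choose $(u_k,\tilde d_k)$ to be a saddle point of
\[
(u,d)\mapsto\ip{e_{k'}}{\Psi(z_{k'},u,d)} .
\]
If the last component of $e_{k'}$ is positive, a saddle point exists by Isaacs' condition and scaling. If it is zero, one exists by a limiting argument. By induction, $z_{k'}$ and $e_{k'}$ are determined by $d_0,\dots,d_{k-\tau}$, so this strategy has delay $\tau$.

The increment of $z-\tilde z$ during step $k$ is $B_k+O(h|e_k|+\tau h^2)$, where
\[
B_k=\int_{kh}^{(k+1)h}\bigl(\Psi(z_{k'},u_k,d_k)-\Psi(z_{k'},\tilde u(t),\tilde d_k)\bigr)\,dt .
\]
The saddle inequalities give $\ip{e_{k'}}{B_k}\le0$. We also have $|B_k|\le Ch$, $|e_k|\le C$ and $|e_k-e_{k'}|\le C\tau h$. The function $z\mapsto|z^+|^2$ has the Lipschitz gradient $2z^+$, so
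\[
|e_{k+1}|^2\le|e_k|^2+2\ip{e_k}{B_k}+Ch|e_k|^2+C\tau h^2\le(1+Ch)|e_k|^2+C\tau h^2 .
\]
Since $e_0=0$, it follows that $|e_N|\le C\sqrt{\tau h}$. The simulated trajectory costs at most $\mathsf V+h$. Therefore
\[
J=y_N+\Phi(g_N)\le\mathsf V+h+C|e_N|\le\mathsf V+C\sqrt{\tau h}.
\]
For the second assertion, exchange the players and replace $(c,\Phi)$ by $(-c,-\Phi)$. This preserves Assumption \ref{ass:isaacs}.
\end{proof}

Take $\tau=\lceil2\log_2N\rceil$. Propositions \ref{prop:dither} and \ref{prop:guide} give
\[
|\link\cJ_N-\mathsf V|\le C\sqrt{\tau h}+C/N,
\]
which is the required estimate. The extremal is provided by Proposition \ref{prop:link}(ii) and the computation in Step 3. \qed

\section{Example}\label{sec:example}

We use a variant of the single axis rotation problem of \cite{joshi}. The state $(\theta,v)\in SO(2)\times\R$ starts at $(0,0)$, and
\[
\theta_{k+1}=\theta_k+hv_k,\qquad v_{k+1}=v_k+h(u_k+d_k),\qquad|u_k|\le3,\quad|d_k|\le1 .
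\]
In both problems below the angle stays in $[-3,3]$. We specify the terminal cost on this arc and extend it smoothly to the circle.

\subsection{Three steps}

Let $N=3$, $h=\frac12$ and $J=\frac12\sum_ku_k^2+32\theta_3^2$. With $z=4\theta_3$,
\[
J=\tfrac12(u_0^2+u_1^2+u_2^2)+2z^2,\qquad z=2(u_0+d_0)+(u_1+d_1).
\]
The cost-to-go at time $1$, as a function of $y=2(u_0+d_0)$, is
\[
\min_{|u|\le3}\bigl\{\tfrac12u^2+2(|y+u|+1)^2\bigr\}.
\]
This function is even and convex, and at $y=\pm2$ it equals $4$, with minimiser $u=-y$. Hence $u_0=0$ is optimal and $V=4$. The open-loop min-max value is $18$.

Put $P_k=\E_k[4z]$. Conditions (H2) and (H3) give
\[
\Der_uH_k=u_k+(2-k)P_{k+1},\qquad\Der_dH_k=(2-k)P_{k+1}.
\]
On a single trajectory, $P_k=P$ is constant. If $P=0$, then (H4) gives $u=0$ and the cost is $0$. If $P>0$, then $d_0=d_1=1$ and
\[
P/4=3-2\min\{2P,3\}-\min\{P,3\}.
\]
The only root is $P=4/7$, with cost $6/7$. The case $P<0$ is symmetric. Thus no extremal without branching has cost $V$.

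On the tree, take $u_0=u_2=0$, and let $d_0=\pm1$ with equal weights. Put $u_1=-2d_0$. Let $d_1=d_0$ with weight $\frac34$ and $d_1=-d_0$ with weight $\frac14$, and choose $d_2$ arbitrarily. Then
\[
P_0=0,\qquad P_1=2d_0,\qquad P_2=P_3=4d_1 .
\]
Condition (H4) holds, and each of the four resulting plays costs exactly $V=4$.

\subsection{Small steps}

Now take $T=1$, $c=\frac12u^2$ and $\Phi=24\theta^2$. Cutting off the dynamics for $|v|>5$ changes no trajectory and ensures Assumption \ref{ass:isaacs}.

We first omit the coins. With $\sigma_k=1-(k+1)h$, we have $\theta_N=h\sum_k\sigma_k(u_k+d_k)$. The preceding calculation, with $P=48\theta_N$, shows that for large $N$ every extremal costs either $0$ or
\[
\frac{\bigl(h\sum_k\sigma_k\bigr)^2}{2\bigl(h\sum_k\sigma_k^2+\frac1{48}\bigr)}\longrightarrow\frac6{17}.
\]

To bound $\mathsf V$ from below, let $P(t)=\pm1$ with equal probabilities on $[0,\frac12)$. On $[\frac12,1]$, let $P(t)=2P(0)$ with probability $\frac34$ and $P(t)=-2P(0)$ otherwise. This is a martingale. Put $d(t)=\operatorname{sign}P(t)$. We have $24\theta^2\ge P(1)\theta-P(1)^2/96$ and $\theta(1)=\int_0^1(1-t)(u+d)\,dt$. The mean cost of any nonanticipative control strategy against $d$ is therefore at least
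\begin{multline*}
\E\int_0^1\bigl(\tfrac12u^2+(1-t)P(t)(u+d)\bigr)\,dt-\frac1{24}\\
\ge\E\int_0^1\bigl((1-t)|P(t)|-\tfrac12(1-t)^2P(t)^2\bigr)\,dt-\frac1{24}=\frac{17}{48}.
\end{multline*}
Hence $\mathsf V\ge17/48>6/17$. Without the coins, no choice of extremals recovers the value as $h\to0$. With one coin per step, Theorem \ref{th:coin} shows that the linking values converge to it.

\appendix

\section{Proof of Proposition \ref{prop:link}}\label{app:link}

Let $\pi_X$ and $\pi_Y$ be the nearest-point projections. For $\gamma\in\Gamma$ and continuous $\beta:X\to Y$, the map $z\mapsto z-\gamma^2(z)+\beta(\gamma^1(z))$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point, at which $\gamma^2(z)=\beta(\gamma^1(z))\in Y$. Thus the compact set $\{z:\gamma^2(z)\in Y\}$ is nonempty, and the lower bound in (i) holds. The upper bound follows from the choice
\[
\gamma_\alpha(z)=(\alpha(\pi_Yz),z).
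\]

For $w=(x,y)\in X\times Y$, put
\[
\xi(w)=\pi_X(x-\nabla_xF(w))-x,\qquad\eta(w)=\pi_Y(y+\nabla_yF(w))-y,
\]
and $\sigma=|\xi|^2+|\eta|^2$. The function $\sigma$ is continuous and vanishes exactly at the stationary points. The projection inequalities give $\ip{\nabla_xF}{\xi}\le-|\xi|^2$ and $\ip{\nabla_yF}{\eta}\ge|\eta|^2$.

For $t\in(0,1]$, define a continuous map of $X\times\mathbb Y$ into itself by
\[
\Theta(x,y)=\bigl(x+t\xi(x,\pi_Yy),\ y-t\eta(x,\pi_Yy)\bigr).
\]
By Taylor's formula we can fix $t$ so small that $F\circ\Theta\le F-t\sigma/2$ on $X\times Y$.

The map $\Theta$ sends no point outside $X\times Y$ into that set. Indeed, suppose that $\nu=y-\pi_Yy\ne0$. Since $\pi_Yy+\eta(x,\pi_Yy)\in Y$, we have $\ip{\nu}{\eta}\le0$. Hence $\ip{\nu}{y-t\eta-\pi_Yy}\ge|\nu|^2>0$, and so $y-t\eta\notin Y$.

Take $\gamma\in\Gamma$ whose maximum in the definition of $\link F$ is at most $\link F+\varepsilon$. Since $\eta$ is bounded, $\Theta\circ\gamma\in\Gamma$. There is therefore a point $w=\gamma(z)$ with $\Theta(w)\in X\times Y$ and $F(\Theta(w))\ge\link F$. Then $w\in X\times Y$, and
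\[
\link F+t\sigma(w)/2\le F(w)\le\link F+\varepsilon .
\]
Letting $\varepsilon\to0$ and using compactness proves (ii). Taking $\gamma=\gamma_{\alpha_l}$ proves (iii). \qed

\section{Proof of Proposition \ref{prop:quant}}\label{app:quant}

The set $Z$ has covering dimension at most $s$. It therefore has a finite cover by nonempty relatively open sets $O_1,O_2,\dots$ of diameter less than $\delta$, with no point in more than $s+1$ of them. Choose $z_j\in O_j$ and a subordinate partition of unity $(\phi_j)$. Let $S$ be the set of the points $z_j$.

Fix $z\in Z$. Say that $j$ \emph{wins} at $t\in\R$ if it maximises $e^{jt}\phi_j(z)$. The functions $t\mapsto jt+\log\phi_j(z)$, for $\phi_j(z)>0$, are at most $s+1$ affine functions with distinct slopes. Their upper envelope has at most $s$ corners. Away from the corners, the winner is unique and locally constant in $t$.

Let $\psi_{ij}(z)$ be the measure of the set of $t\in(i,i+1)$ at which $j$ wins. A unique winner at a given $t$ remains so when $z$ is perturbed slightly. Hence $\psi_{ij}$ is continuous, by dominated convergence. Moreover $\sum_j\psi_{ij}=1$, and $\max_j\psi_{ij}(z)=1$ for all but at most $s$ indices $i$.

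Choose a continuous $\omega:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac23,1]$. Define
\[
w_i=\max\Bigl\{0,\ \max_j\psi_{ij}-\tfrac23\Bigr\},\qquad
q_i=z_1+\sum_j\omega(\psi_{ij})(z_j-z_1).
\]
Property (ii) follows from the preceding paragraph. At most one term of the sum is nonzero at any point, so $q_i$ takes values in $\co Z$. If $w_i(z)>0$, then $\psi_{ij}(z)>\frac23$ for some $j$. For this $j$ we have $q_i(z)=z_j$ and $\phi_j(z)>0$, so $z\in O_j$. This proves (i). \qed

\begin{thebibliography}{99}

\bibitem{basar} {\sc T.~Ba\c{s}ar and P.~Bernhard}, {\em $H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed., Birkh\"auser, 1995.

\bibitem{basu} {\sc S.~Basu and T.~Zell}, {\em Polynomial hierarchy, Betti numbers, and a real analogue of Toda's theorem}, Found. Comput. Math., 10 (2010), pp.~429--454.

\bibitem{bernhard} {\sc P.~Bernhard}, {\em Pursuit-evasion games and zero-sum two-person differential games}, in Encyclopedia of Systems and Control, Springer, 2015.

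\bibitem{boltyanski} {\sc V.~G. Boltyanski and A.~S. Poznyak}, {\em The Robust Maximum Principle}, Birkh\"auser, 2012.

\bibitem{chaperon} {\sc M.~Chaperon}, {\em Lois de conservation et g\'eom\'etrie symplectique}, C. R. Acad. Sci. Paris S\'er. I Math., 312 (1991), pp.~345--348.

\bibitem{chen} {\sc H.-B. Chen}, {\em Envelope representation of Hamilton--Jacobi equations from spin glasses}, arXiv:2412.20610.

\bibitem{evans10} {\sc L.~C. Evans}, {\em Adjoint and compensated compactness methods for Hamilton--Jacobi PDE}, Arch. Ration. Mech. Anal., 197 (2010), pp.~1053--1088.

\bibitem{evans14} {\sc L.~C. Evans}, {\em Envelopes and nonconvex Hamilton--Jacobi equations}, Calc. Var. Partial Differential Equations, 50 (2014), pp.~257--282.

\bibitem{evanssouganidis} {\sc L.~C. Evans and P.~E. Souganidis}, {\em Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations}, Indiana Univ. Math. J., 33 (1984), pp.~773--797.

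\bibitem{isaacs} {\sc R.~Isaacs}, {\em Differential Games}, Wiley, 1965.

\bibitem{joshi} {\sc A.~A. Joshi, D.~Chatterjee, and R.~N. Banavar}, {\em Robust discrete-time Pontryagin maximum principle on matrix Lie groups}, arXiv:2007.13459.

\bibitem{krasovskii} {\sc A.~N. Krasovskii and N.~N. Krasovskii}, {\em Control under Lack of Information}, Birkh\"auser, 1995.

\bibitem{subbotin} {\sc N.~N. Krasovskii and A.~I. Subbotin}, {\em Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{ostrand} {\sc P.~A. Ostrand}, {\em Dimension of metric spaces and Hilbert's problem 13}, Bull. Amer. Math. Soc., 71 (1965), pp.~619--622.

\bibitem{phogat} {\sc K.~S. Phogat, D.~Chatterjee, and R.~N. Banavar}, {\em A discrete-time Pontryagin maximum principle on matrix Lie groups}, Automatica, 97 (2018), pp.~376--391.

\bibitem{pontryagin} {\sc L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko}, {\em The Mathematical Theory of Optimal Processes}, Interscience, 1962.

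\bibitem{rabinowitz} {\sc P.~H. Rabinowitz}, {\em Minimax Methods in Critical Point Theory with Applications to Differential Equations}, CBMS Regional Conf. Ser. in Math.~65, Amer. Math. Soc., 1986.

\bibitem{roos} {\sc V.~Roos}, {\em Variational and viscosity operators for the evolutionary Hamilton--Jacobi equation}, Commun. Contemp. Math., 21 (2019), 1850018.

\bibitem{scokaert} {\sc P.~O.~M. Scokaert and D.~Q. Mayne}, {\em Min-max feedback model predictive control for constrained linear systems}, IEEE Trans. Automat. Control, 43 (1998), pp.~1136--1142.

\bibitem{vinter} {\sc R.~B. Vinter}, {\em Minimax optimal control}, SIAM J. Control Optim., 44 (2005), pp.~939--968.

\bibitem{viterbo} {\sc C.~Viterbo}, {\em Solutions d'\'equations d'Hamilton--Jacobi et g\'eom\'etrie symplectique}, S\'eminaire \'Equations aux D\'eriv\'ees Partielles, \'Ecole Polytechnique, 1995--1996.

\bibitem{wei} {\sc Q.~Wei}, {\em Viscosity solution of the Hamilton--Jacobi equation by a limiting minimax method}, Nonlinearity, 27 (2014), pp.~17--41.

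\bibitem{yegorov} {\sc I.~Yegorov and P.~Dower}, {\em Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton--Jacobi equations}, arXiv:1711.03314.

\end{thebibliography}

\end{document}
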